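# Clustering Items From One Batch of Inconsistent Feedback: A Sharp Threshold Over All Query Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must recover a partition of $n$ items from a noisy same-cluster oracle. It may repeat queries, but it must fix all of them before seeing any answer. We determine the number of queries needed for exact recovery, optimized over *all* query designs, up to a factor $1+o(1)$. We assume that every cluster has at least $s$ items, for a known $s$ with $\ln^7 n\le s=o(n)$, and that the oracle's likelihood ratios are bounded. The noise may be asymmetric and may depend on $n$. The threshold is the smaller of two explicit quantities. One is attained by arranging the items in a ring of blocks, and the other by comparing every item with a common set of anchors. Both designs are decoded in time linear in the number of queries, without knowing the noise or the number of clusters. For a symmetric error rate $q\in[0.011,1/2)$ and $k=n/s$, the threshold is $nk\ln(nk)/(4-8\sqrt{q(1-q)})$. For constant, known noise, the same threshold holds when repeated queries return the same answer, with quasi-polynomial decoding time.

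## 1 INTRODUCTION

We consider clustering with the inconsistent oracle of Gupta et al. (2024). Given two items, the oracle answers "same cluster" with probability $p$ if this is true and with probability $q<p$ otherwise. Every query receives an independent answer, even if it was asked before. The learner knows neither $p$ nor $q$ and wants to cluster every item correctly.

One motivation for this model is grouping molecules through drug-interaction experiments. Such experiments are slow and are naturally run in one large batch. The learner then has to decide in advance which pairs to test and how often.

Two designs are familiar. The planted-partition model spreads its queries uniformly over all pairs. The algorithms of Gupta et al. concentrate their queries on pairs that contain an *anchor*. Their Remark 3.1 observes that moving the budget onto repeated queries changes what can be recovered. This raises the question answered here: among all ways of allocating a batch of queries, which is best, and can it be decoded efficiently?

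**Contributions and Results:** Let $s$ be a lower bound on the cluster sizes and put $k=n/s$. Define $z_t=p^tq^{1-t}+(1-p)^t(1-q)^{1-t}$ and

$$
\Lambda_R=\min_{\frac12\le t<1}\frac{t\ln s+\ln k}{2(1-z_t)},\qquad
\Lambda_A=\min_{\substack{\frac12\le t<1\\ 0<\lambda\le1}}\frac{\lambda t\ln s+\ln k}{1-z_t^{\lambda}}. \tag{1}
$$

Under the assumptions in the abstract (Assumption 2.1), the threshold for exact recovery is

$$m^*=nk\min\{\Lambda_R,\Lambda_A\}.$$

**1)** Section 3 shows that every design with at most $(1-\epsilon)m^*$ queries fails on some instance with probability $1-o(1)$. The design may have arbitrary degrees and repetitions. The decoder may know $p$ and $q$ and use unlimited computation.

**2)** Section 4 presents two algorithms, `RingCluster` and `AnchorCluster`. Both spend a vanishing fraction of their budget on repeated queries within a small seed, and both decode in linear time.

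**3)** Section 5 shows that they attain $nk\Lambda_R$ and, whenever it is smaller, $nk\Lambda_A$. It also gives the threshold for clustering almost all items, and extends $m^*$ to consistent oracles with constant, known noise.

**4)** Section 6 evaluates the threshold. For constant symmetric noise and $k=n^{o(1)}$, the optimal design switches from the ring to the anchors when the error rate falls below about 1%. Uniform sampling is then suboptimal for every decoder.

**Related Work:** The closest earlier results are the non-adaptive bounds of Mazumdar and Saha (2017) for a *consistent* oracle, which repeats its first answer on each pair. For constant symmetric noise and balanced clusters, they use $O(nk\ln n)$ queries with super-polynomial decoding, or $O(nk^2\ln n)$ queries with polynomial decoding. They do not determine the constant or an optimal design. Larsen et al. (2020) study two clusters, Yun and Proutiere (2014) compare random and adaptive sampling for a fixed number of clusters, and Mazumdar and Pal (2017) view non-adaptive queries as codes. For adaptive queries, see also Xia and Huang (2022) and Teo et al. (2026).

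Sharp thresholds for the stochastic block model concern one prescribed design (Abbe and Sandon, 2015; Abbe et al., 2016). With many clusters, that model is believed to have a gap between what is statistically possible and what is efficiently computable (Chen and Xu, 2016; Chin et al., 2025). Our results show that no such gap remains when the learner chooses the design and may repeat queries.

Several of our ingredients are borrowed. The ring is a form of spatial coupling, which Coja-Oghlan et al. (2020, 2024) used to design group tests. Its decoder follows the seed, propagate and refine pattern of Chen et al. (2016) and Gaudio et al. (2024). The error analysis uses the bound of Gallager (1965) and a fractional moment of the kind used for the random energy model (Derrida, 1981). Finding a misleading item inside a sparse test set follows Abbe et al. (2016). To our knowledge, the threshold $m^*$, its converse for arbitrary designs, and the transition between designs are new.

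## 2 PROBLEM SETTING

**Definition 2.1** (Instance)**.** *An instance partitions $[n]$ into at least two clusters $C_1,C_2,\ldots$ of sizes $n_j\ge s$. Let $\rho(v)$ be the cluster of item $v$. A query $\{v,v'\}$ returns an independent sample from $P=\mathrm{Ber}(p)$ if $\rho(v)=\rho(v')$, and from $Q=\mathrm{Ber}(q)$ otherwise.*

Thus $k=n/s$ bounds the number of clusters. It need not be an integer, and the clusters need not be balanced.

**Definition 2.2** (One-batch algorithm)**.** *Given $n$, $s$ and a budget $m$, a one-batch algorithm chooses a possibly random multiset of at most $m$ pairs, called its design. It then receives the answers and returns a partition.*

Recovery is *exact* if this partition is the true one. The *accuracy* of a partition is the largest fraction of items placed correctly under a one-to-one matching between returned and true clusters.

**Assumption 2.1.** *As $n\to\infty$, the integer $s$ satisfies $\ln^7n\le s=o(n)$. The probabilities $0<q<p<1$ may depend on $n$, but $p/q\le\kappa$ and $(1-q)/(1-p)\le\kappa$ for a constant $\kappa$.*

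This assumption is in force throughout. It covers all constant $0<q<p<1$, as well as $p=A\ln n/n$ and $q=B\ln n/n$ for constants $A>B>0$. We write $d(\cdot,\cdot)$ for binary relative entropy and abbreviate $d=d(p,q)$. The number $\epsilon\in(0,1)$ is an arbitrary constant. "With high probability" means with probability $1-o(1)$.

## 3 LOWER BOUND

An item is hard to place when it happens to have few queries to its own cluster and to some competing clusters. A design can respond in two ways.

It can compare ordinary items with each other. Each query then serves both of its items, but there are many different neighborhoods, and some are very unlucky. Alternatively, it can compare everyone with the same few items. Each query then serves only one item, but only one neighborhood has to be representative.

The next theorem prices both kinds of query. Call an item a *hub* if it takes part in more than $k\ln^2n/d$ queries.

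**Theorem 3.1** (Lower bound for exact recovery)**.** *Let $m_A$ count the queries that involve a hub and $m_R$ the remaining queries. Suppose that the design of a one-batch algorithm satisfies, with high probability,*

$$\frac{m_A}{\Lambda_A}+\frac{m_R}{\Lambda_R}\le(1-\epsilon)nk .$$

*Then on some instance it achieves exact recovery with probability $o(1)$, even if it knows $p$ and $q$. In particular, this holds whenever $m\le(1-\epsilon)m^*$.*

The proof, in Appendix B, draws the labels at random and reveals them in stages. The labels of the hubs leave many items with a list of rarely queried clusters. The labels of the other neighbors shorten these lists. A minimax argument shows that enough items and candidates survive for the noise to mislead the optimal decoder.

A standard entropy argument gives a second bound.

**Theorem 3.2** (Lower bound for accuracy)**.** *Let $\alpha>0$ be constant. Every one-batch algorithm with $m\le\alpha nk\ln k/d$ has expected accuracy at most $\alpha+o(1)$ on some instance.*

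## 4 ALGORITHMS

### 4.1 The Seed

Both algorithms start in the same way. Set $w=\lceil k\ln^2n\rceil$ and $h=\lfloor n/w\rfloor$. Order the items uniformly at random and cut them into blocks $V_0,\ldots,V_{h-1}$. Every block has $w$ items, except that the *seed* $V_0$ also takes the remainder. Query each pair in the seed $R=\lfloor m/(|V_0|^2\ln n)\rfloor$ times.

Let $\hat p$ and $\hat q$ be the largest and smallest empirical means among these pairs. Using the extremes as proxies for $p$ and $q$ follows Gupta et al. (2024). Link the pairs whose mean exceeds $(\hat p+\hat q)/2$, and call the connected components $\hat C_1^0,\hat C_2^0,\ldots$. Put

$$\hat\ell(1)=\ln\frac{\hat p}{\hat q},\qquad \hat\ell(0)=\ln\frac{1-\hat p}{1-\hat q}.$$

The decoder gives up if these values are not finite or if there are more than $k$ components.

**Lemma 4.1.** *If $m\ge nk\ln k/d$, the following hold with high probability, with deterministic error terms.*

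1. *Each block $V_i$ contains $(1\pm o(1))|V_i|n_j/n$ items of each cluster $C_j$.*
2. *After renumbering, $\hat C_j^0=C_j\cap V_0$ for every $j$.*
3. *We have $d(\hat p,\hat q)=(1+o(1))d$ and, uniformly for $t$ in any bounded interval,*

$$\mathrm E_Q\,e^{t\hat\ell}=z_t+o(d),\qquad \mathrm E_P\,e^{t\hat\ell}=z_{1+t}+o(d).$$

The rest of each design uses the budget $m'=m-2m/\ln n$. Let $X_{vv'}$ be the sum of $\hat\ell$ over all answers for the pair $\{v,v'\}$. The *score* of $v$ against a set $D$ is $S(v,D)=\sum_{v'\in D}X_{vv'}$.

### 4.2 `RingCluster`

Call two items *adjacent* if they lie in consecutive blocks, with indices taken modulo $h$. Let $\gamma$ be $m'$ divided by the number of adjacent pairs, and set

$$\Lambda=\gamma w/k=(1-o(1))\,m/(nk).$$

**Algorithm 1** `RingCluster`$(n,s,m)$

1. **Design.** Make the seed queries. Query each adjacent pair $\lfloor\gamma\rfloor$ times, and independently once more with probability $\gamma-\lfloor\gamma\rfloor$. Give up without querying if the total would exceed $m$.
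2. **Seed.** Cluster $V_0$ and set $\theta=(\ln k+\Lambda\, d(\hat p,\hat q))/2$.
3. **Sweep.** For $i=1,\ldots,h-1$ and every $j$, set $\hat C_j^i=\{v\in V_i:S(v,\hat C_j^{i-1})\ge\theta\}$. These sets may overlap.
4. **Refine.** Assign each $v\in V_i$, $i\ge1$, to a cluster $j$ that maximizes $S(v,\hat C_j^{i-1}\cup\hat C_j^{i+1})$.

The *sweep partition* is obtained by stopping after Step 3. It assigns $v\in V_i$ to any $j$ with $v\in\hat C_j^i$, and arbitrarily if there is none.

### 4.3 `AnchorCluster`

**Algorithm 2** `AnchorCluster`$(n,s,m)$

1. **Design.** Make the seed queries. Let $\mathcal A$ be the first $\min\{w,\lfloor m'/n\rfloor\}$ items of the seed. Query each item outside the seed once against each item of $\mathcal A$.
2. **Seed.** Cluster $V_0$.
3. **Assign.** Assign each $v\notin V_0$ to a cluster $j$ that maximizes $S(v,\mathcal A\cap\hat C_j^0)$.

Neither design depends on any answer. Both decoders take $O(m+nk)$ arithmetic operations, which is $O(m)$ for the budgets below.

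## 5 ANALYSIS

The guarantees in this section hold uniformly over instances. They are proved in Appendix D.

**Theorem 5.1** (`RingCluster`)**.**

1. *If $m\ge(1+\epsilon)nk\ln k/d$, the sweep partition has accuracy $1-o(1)$ with high probability.*
2. *If $m\ge(1+\epsilon)nk\Lambda_R$, then* `RingCluster` *achieves exact recovery with high probability.*

**Theorem 5.2** (`AnchorCluster`)**.** *If $d\ge1$ and $m\ge(1+\epsilon)nk\Lambda_A$, then* `AnchorCluster` *achieves exact recovery with high probability.*

Appendix A shows that $\Lambda_R\le\Lambda_A$ whenever $d\le1$. The four theorems therefore give our main result.

**Corollary 5.3** (Sharp thresholds)**.** *Under Assumption 2.1, the one-batch sample complexity of exact recovery is $(1+o(1))m^*$. The one-batch sample complexity of accuracy $1-o(1)$ is $(1+o(1))nk\ln k/d$. Both are attained with linear-time decoding.*

Neither algorithm takes $p$ or $q$ as input. These parameters determine only how large the budget must be and which algorithm to prefer.

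**Corollary 5.4** (Consistent oracles)**.** *Suppose that $p$ and $q$ are known constants and that repeated queries return the same answer. The one-batch sample complexity of exact recovery is still $(1+o(1))m^*$, and it is attained with decoding time $n^{O(\ln n)}$.*

**Remark 5.1** (What inconsistency buys)**.** For constant noise, repetition does not lower the threshold. Its role is computational. Without repetition, known polynomial-time algorithms need clusters of size about $\sqrt n$ even when every pair is observed (Chen and Xu, 2016). Spending a $1/\ln n$ fraction of the budget on repetitions gives linear time down to clusters of size $\ln^7n$.

**Remark 5.2** (Uniform sampling)**.** At these budgets, a uniformly random design has no hubs with high probability. By Theorem 3.1, it needs $(1-o(1))nk\Lambda_R$ queries. To first order, `RingCluster` is therefore at least as good as uniform sampling with unlimited computation.

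## 6 EXAMPLES

**Symmetric noise:** Let $p=1-q$ be constant and put $z=2\sqrt{q(1-q)}$. Both minima in eq. (1) are attained at $t=1/2$, and

$$\Lambda_R=\frac{\ln(nk)}{4(1-z)},\qquad \Lambda_A\ge\frac{\ln(nk)}{2\ln(1/z)}.$$

The ring is thus optimal whenever $\ln(1/z)\le2(1-z)$, which includes every $q\in[0.011,1/2)$.

When $k=n^{o(1)}$, taking $\lambda=\sqrt{\ln k/\ln n}$ shows that the bound on $\Lambda_A$ is asymptotically an equality. The anchors are then strictly better for every $q\le0.01$. At $q=0.001$, uniform sampling asymptotically needs at least 47% more queries than the optimum.

**Sparse answers:** Let $p=A\ln n/n$, $q=B\ln n/n$ and $k=n^{o(1)}$. Then $d\to0$, so the ring is optimal. Since $(1-z_t)/t$ decreases in $t$,

$$m^*=(1+o(1))\binom n2\frac{k}{(\sqrt A-\sqrt B)^2}.$$

This is one query per pair when $\sqrt A-\sqrt B=\sqrt k$, the threshold that Abbe and Sandon (2015) obtain for a fixed number of clusters. In our regime, the formula gives the best batch size on both sides of that boundary.

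## 7 CONCLUSION

Under Assumption 2.1, one of two simple designs is asymptotically optimal for one-batch clustering, and efficient decoding costs no extra queries to first order. Our results do not cover clusters smaller than $\ln^7n$, bounded $k$, or unbounded likelihood ratios. They also do not give the optimal dependence on a prescribed failure probability. Very small clusters seem the most interesting remaining case, because a cheap seed no longer meets all of them.

# Supplementary Material

## A BASIC ESTIMATES

Implicit constants depend only on $\kappa$ unless a subscript indicates otherwise. All statements are for sufficiently large $n$. Note that $k\to\infty$.

Let $\ell=\ln(P/Q)$, so $|\ell|\le\ln\kappa$. Both $d=\mathrm E_Q[\ell e^\ell-e^\ell+1]$ and $d(q,p)=\mathrm E_Q[e^\ell-1-\ell]$ are $\Theta(\mathrm E_Q\ell^2)$, and $d\le\ln\kappa$.

The function $z_t=\mathrm E_Qe^{t\ell}$ has $z_0=z_1=1$ and $z_1'=d$. On any fixed bounded interval, $z_t''=\Theta(d)$ and $z_t=1+O(d)$, with constants depending on the interval. Hence, for $t,\eta\in[0,1]$,

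$$1-z_t=\Theta(t(1-t)d),\qquad 1-z_{1-\eta}\ge\eta d-O(\eta^2d). \tag{2}$$

Jensen's inequality applied to $z_t=\mathrm E_Pe^{-(1-t)\ell}$ gives

$$1-z_t^\lambda\le\lambda\ln(1/z_t)\le\lambda(1-t)d. \tag{3}$$

Use eq. (3) for lower bounds and $(t,\lambda)=(1/2,1)$ for upper bounds. This yields

$$\frac{\ln(nk)}{2d}\le\Lambda_R,\ \Lambda_A\le O\Big(\frac{\ln n}{d}\Big). \tag{4}$$

If $d\le1$ and $t\in[1/2,1]$, then $z_t\ge1/2$, so $1-z_t^\lambda\le\lambda\ln(1/z_t)\le2\lambda(1-z_t)$. It follows that $\Lambda_R\le\Lambda_A$.

## B PROOFS OF THE LOWER BOUNDS

Fix a small constant $\eta>0$ and set

$$K=\lfloor(1-\eta)k\rfloor,\qquad k_0=(1-3\eta)k,\qquad J_0=\{1,\ldots,\lfloor\eta k\rfloor\}.$$

Draw the labels $\rho(v)$ independently and uniformly from $[K]$. By Chernoff's bound, every label is used at least $s$ times with high probability. It therefore suffices to prove both lower bounds under this prior, for an arbitrary sequence of deterministic designs. We may pass to subsequences.

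### B.1 Three Lemmas

The first lemma follows from the main theorem of Zubkov and Serov (2013). Here $\Phi$ is the standard normal distribution function.

**Lemma B.1.** *Let $Y\sim\mathrm{Bin}(N,r)$ with $0<r<1$, and let $j\ge0$ be an integer. If $j\le Nr$, then $\Pr(Y\le j)\ge\Phi\big(-\sqrt{2Nd(j/N,r)}\big)$. If $j\ge Nr$, then $\Pr(Y\le j)\ge1/2$.*

The same bounds hold for upper tails by symmetry. We combine them with the estimate $\Phi(-\sqrt{2x})=\Omega_\eta(e^{-(1+\eta/2)x})$ for $x\ge0$.

For $0\le x\le a$, define the convex function $I_a(x)=a-x+x\ln(x/a)$. The next lemma says that no pattern of repetitions avoids Poisson-size fluctuations.

**Lemma B.2.** *Give the items fixed nonnegative integer weights with total at most $ak_0$. Let $J\subseteq J_0$ and $0\le x\le a$. The number of labels in $J$ whose items have total weight at most $(1+\eta)\lceil x\rceil$ stochastically dominates*

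$$\mathrm{Bin}\big(|J|,\ c_\eta e^{-(1+\eta)I_a(x)}\big),$$

*where $c_\eta\in(0,1)$ depends only on $\eta$.*

*Proof.* Let $W=\lfloor ak_0\rfloor$. The claim is trivial if $W=0$. At most $W$ items have positive weight. Discard the others and add zero-weight dummies to obtain exactly $W$ items.

Reveal the label classes in $J$ one at a time. At least $k_0$ labels always remain. Given the past, the next class can thus be coupled to lie inside a set $D$ that contains each of the $W$ items independently with probability $1/k_0$.

Given $|D|$, the expected weight of $D$ is at most $|D|$. By Markov's inequality, the next class is light enough with conditional probability at least

$$\frac{\eta}{1+\eta}\Pr\big(\mathrm{Bin}(W,1/k_0)\le\lceil x\rceil\big).$$

If $\lceil x\rceil\ge W/k_0$, the last probability is at least $1/2$. Otherwise we use

$$d(\xi/k_0,1/k_0)\le I_1(\xi)/(k_0-1),\qquad 0\le\xi\le1.$$

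To verify this, note that both sides vanish to first order at $\xi=1$, and their second derivatives are $1/(\xi(k_0-\xi))$ and $1/(\xi(k_0-1))$. Take $\xi=x/a$. Since $\xi/k_0\le\lceil x\rceil/W<1/k_0$,

$$Wd(\lceil x\rceil/W,1/k_0)\le\frac{k_0}{k_0-1}I_a(x).$$

Lemma B.1 completes the proof. □

**Lemma B.3.** *Let $a,b>0$ satisfy $a/\Lambda_A+b/(2\Lambda_R)\le1-\epsilon/2$. There are $x\in[0,a]$, $y\in[0,b]$ and $r\in[q,p]$ with the following properties. First, $I_a(x)\le\ln k$. Second, $y=b$ if $d\le1/\ln n$. Third, with $\mu=\ln k-I_a(x)-I_b(y)$,*

$$\ln s+\mu-(x+y)d(r,p)+\min\{0,\ \mu-(x+y)d(r,q)\}\ \ge\ \frac\epsilon3\ln n. \tag{5}$$

*Proof.* The left side of eq. (5) is $\min_{g\in[0,1]}F_g$, where

$$F_g=\ln s+(1+g)\mu-(x+y)\big(d(r,p)+g\,d(r,q)\big).$$

In the variables $(x,y,(x+y)r)$, the feasible set is convex and compact, and $F_g$ is continuous and concave. It is also affine in $g$. By the minimax theorem, it suffices to find for each $g$ a feasible point with $F_g\ge\frac\epsilon3\ln n$.

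For $g=0$, the point $(x,y,r)=(a,b,p)$ gives $F_0=\ln n$. For $g>0$, put $t=1/(1+g)$ and $z=z_t$. Choose $r=p^tq^{1-t}/z\in[q,p]$. Then $t\,d(r,p)+(1-t)d(r,q)=-\ln z$, so

$$tF_g=t\ln s+\big[\ln k-I_a(x)+x\ln z\big]+\big[-I_b(y)+y\ln z\big].$$

Take $x=az^\lambda$. Here $\lambda=1$ if $I_a(az)\le\ln k$, and otherwise $\lambda\in(0,1)$ solves $I_a(az^\lambda)=\ln k$. Since $I_a(x)=a(1-z^\lambda)+\lambda x\ln z$, the first bracket equals $(\ln k-a(1-z^\lambda))/\lambda$ in both cases. With $y=bz$, the second bracket equals $-b(1-z)$.

Let $G=t\ln s+(\ln k)/\lambda$, so that $G\ge t\ln n$. By eq. (1), $(1-z^\lambda)/\lambda\le G/\Lambda_A$ and $1-z\le G/(2\Lambda_R)$. Therefore

$$tF_g=G-a\frac{1-z^\lambda}{\lambda}-b(1-z)\ge\frac\epsilon2G,$$

and $F_g\ge\frac\epsilon2\ln n$. If $d\le1/\ln n$, take $y=b$ instead. By eqs. (3) and (4), this lowers $F_g$ by only $O(bd^2)=O(1)$. □

### B.2 Proof of Theorem 3.1

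Take $\eta\le\epsilon/100$, sufficiently small in terms of $\epsilon$ and $\kappa$.

**Step 1: A test set.** By eq. (4), there are $O(nk\ln n/d)$ queries and hence $O(n/\ln n)$ hubs. For a non-hub $v$, let $a_vk_0$ and $b_vk_0$ count its queries to hubs and to non-hubs. Summing over non-hubs,

$$\sum_v\Big(\frac{a_v}{\Lambda_A}+\frac{b_v}{2\Lambda_R}\Big)\le\frac1{k_0}\Big(\frac{m_A}{\Lambda_A}+\frac{m_R}{\Lambda_R}\Big)\le(1-0.9\epsilon)n.$$

So at least $\epsilon n/10$ non-hubs have summand at most $1-2\epsilon/3$. Round both terms of each summand up to positive multiples of $\eta$ and apply the pigeonhole principle. We obtain $a\ge\eta\Lambda_A$ and $b>0$ satisfying the hypothesis of Lemma B.3, together with $\Omega_\eta(n)$ non-hubs for which $a_v\le a$ and $b_v\le b$. Note that $a,b=O(\ln n/d)$.

Divide these items into $\lceil\ln^2n\rceil$ groups so as to minimize the number of queries inside groups. No item has more than a $1/\ln^2n$ fraction of its queries in its own group, since otherwise it could be moved. From the largest group, take a set $T$ of size $\Theta_\eta(n/\ln^2n)$. Each $v\in T$ has $O(k/(d\ln n))$ queries inside $T$.

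Take $x,y,r,\mu$ from Lemma B.3 and set

$$x'=(1-\eta)x+\eta a,\qquad N=\big\lfloor(1+\eta)(\lceil x'\rceil+\lceil y\rceil)\big\rfloor.$$

Convexity gives $I_a(x')\le(1-\eta)I_a(x)$. Also $Nd\to\infty$ and $N\le x+y+O(\eta\ln n/d)$.

**Step 2: Reveal the labels of the hubs.** For $v\in T$, call a label in $J_0$ *light* if $v$ has at most $(1+\eta)\lceil x'\rceil$ queries to hubs with that label. By Lemma B.2, the number of light labels dominates a binomial variable with mean

$$\Omega_\eta\big(ke^{-(1-\eta^2)I_a(x)}\big).$$

This tends to infinity because $I_a(x)\le\ln k$. Let $L_1$ be half this mean, rounded up. Each $v$ has at least $L_1$ light labels with probability $1-o(1)$. By Markov's inequality, at least half of $T$ has this property with high probability. Condition on such hub labels and call these items *eligible*.

**Step 3: Reveal the other labels outside $T$.** Call a light label *thin* for $v$ if $v$ also has at most $(1+\eta)\lceil y\rceil$ queries to non-hubs outside $T$ with that label. For an eligible item, Lemma B.2 shows that the number of thin labels dominates a binomial variable with $L_1$ trials and mean

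$$\nu=L_1c_\eta e^{-(1+\eta)I_b(y)}.$$

Equation (5) implies $\ln s+\mu\ge0$, so $I_b(y)\le\ln n$. Hence

$$\nu\ge e^\mu n^{-2\eta}. \tag{6}$$

After passing to a subsequence, one of two cases holds.

*Case 1: $\nu\to\infty$.* As in Step 2, with high probability at least $M=\lceil|T|/4\rceil$ items have at least $L=\lceil\nu/2\rceil$ thin labels each.

*Case 2: $\nu$ is bounded.* Since $L_1\to\infty$, we have $y\ne b$, and therefore $d>1/\ln n$. Let $Y_v$ indicate that the eligible item $v$ has at least two thin labels, and let $Y=\sum_vY_v$. Then $\mathrm EY\ge c\nu^2|T|$ for a constant $c>0$.

The label of a non-hub affects at most $\Delta=k\ln^3n$ of these indicators. Write $Y_v=\sum_UY_{v,U}$ for the orthogonal (Efron–Stein) decomposition over sets $U$ of the independent label variables. For each nonempty $U$, at most $\Delta$ of the terms $Y_{v,U}$ are nonzero. Cauchy–Schwarz gives

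$$\operatorname{Var}Y=\sum_{U\ne\emptyset}\mathrm E\Big(\sum_vY_{v,U}\Big)^2\le\Delta\sum_v\operatorname{Var}Y_v\le\Delta\,\mathrm EY.$$

Equation (5) implies $\ln s+2\mu\ge\frac\epsilon3\ln n$. With eq. (6), this gives $\mathrm EY/\Delta\ge n^{\epsilon/3-4\eta-o(1)}\to\infty$. By Chebyshev's inequality, with high probability at least $M=\lceil c\nu^2|T|/2\rceil$ items have at least $L=2$ thin labels each.

In either case, condition on the labels outside $T$. Select $M$ such items and a list of exactly $L$ thin labels for each. The labels in $T$ remain independent and uniform.

**Step 4: Many items are confused.** Give the decoder all labels outside $T$. A selected item $v$ has at most $N$ queries to items outside $T$ with any given listed label. Give the decoder extra independent answers, distributed as queries between $v$ and that label, to make this number exactly $N$.

Let $\omega=\ell(1)-\ell(0)\le2\ln\kappa$. The interval $[Nq,Np]$ has length $N(d+d(q,p))/\omega$, and $Nd\to\infty$. It therefore contains integers $j_1<j_2$, both within $2+1/\omega$ of $Nr$, with $(j_2-j_1)\omega\ge1$.

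On this interval, $j\mapsto Nd(j/N,p)$ and $j\mapsto Nd(j/N,q)$ are $\omega$-Lipschitz. Also $d(r,p)$ and $d(r,q)$ are $O(d)$. Lemma B.1 gives

$$
\begin{aligned}
P_1&:=\Pr(\mathrm{Bin}(N,p)\le j_1)\ge e^{-(x+y)d(r,p)}n^{-O(\eta)},\\
P_2&:=\Pr(\mathrm{Bin}(N,q)\ge j_2)\ge e^{-(x+y)d(r,q)}n^{-O(\eta)}.
\end{aligned} \tag{7}
$$

Call a selected item $v$ *confused* if its true label is listed and receives at most $j_1$ ones among its $N$ answers, while another listed label receives at least $j_2$ ones. Let $\rho'(v)$ be the first such label. These events are independent across items and have equal probabilities. The number $Z$ of confused items is thus binomial, and in both cases of Step 3,

$$\mathrm EZ\ge\frac{ML}{2K}P_1\min\{1,(L-1)P_2\}\ge n^{-o(1)}\,s\,\nu P_1\min\{1,\nu P_2\}.$$

By eqs. (5) to (7), $\mathrm EZ\ge n^{\epsilon/3-O(\eta)}\to\infty$. Hence $Z\ge\mathrm EZ/2$ with high probability.

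**Step 5: The optimal decoder fails.** Change the label of one confused item $v$ to $\rho'(v)$. Ignoring queries inside $T$, this raises the log-likelihood by at least $(j_2-j_1)\omega\ge1$.

Let $H_v$ be the resulting loss in log-likelihood on the queries inside $T$. Condition on all labels and on the answers between $v$ and the outside of $T$, including the extra ones. Then $\mathrm Ee^{-H_v}=1$, so

$$\Pr(H_v\ge1)\le e\,\mathrm E[H_v+e^{-H_v}-1]=e\,\mathrm EH_v.$$

The last expectation is $O(d)$ times the number of queries from $v$ to items of $T$ labeled $\rho(v)$ or $\rho'(v)$. The other labels in $T$ are independent of $\rho(v)$ and of these answers. Averaging over them,

$$\Pr(H_v\ge1\mid v\text{ is confused})\le O(d)\cdot\frac2K\cdot O\Big(\frac{k}{d\ln n}\Big)=o(1).$$

By Markov's inequality, with high probability some confused item has $H_v<1$. The true labeling then does not maximize the posterior. So the maximum a posteriori estimator, and hence every estimator, finds the labeling with probability $o(1)$.

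Finally, every label occurs outside $T$ with high probability. On that event, the true partition and the revealed labels determine the labeling. Exact recovery therefore has probability $o(1)$. □

### B.3 Proof of Theorem 3.2

Let $\mathbf O$ be the vector of answers. Each query lies within a cluster with probability $1/K$. Comparing the conditional law of $\mathbf O$ with a product of copies of $Q$ shows that the mutual information between $\rho$ and $\mathbf O$ is at most $md/K$.

Let $\bar\alpha$ be the expected accuracy. Given the returned partition, we can describe $\rho$ by the best matching, the set of correctly placed items, and the labels of the other items. The conditional entropy of $\rho$ is thus at most

$$K\ln(n+1)+n\ln2+(1-\bar\alpha)n\ln K.$$

Since $\rho$ has entropy $n\ln K$, we get $\bar\alpha\,n\ln K\le md/K+O(n)$. Hence $\bar\alpha\le\alpha/(1-\eta)+o(1)$, and $\eta$ is arbitrary. □

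## C PROOF OF LEMMA 4.1

Let $\zeta=(\ln n)^{-1/4}$. Each $|C_j\cap V_i|$ is hypergeometric with mean at least $\ln^2n$. Chernoff bounds apply to sampling without replacement (Hoeffding, 1963), so its relative deviation exceeds $\zeta$ with probability at most $2e^{-\zeta^2\ln^2n/3}$. A union bound proves part 1. In particular, the seed contains both same-cluster and different-cluster pairs.

Since $|V_0|\le3k\ln^2n$ and $s\ge\ln^7n$, we have $Rd\ge\ln^2n$. Put $\sigma=\min\{p,1-q\}$. Each answer has variance at most $\sigma$, and $p-q\le\sigma$. Moreover,

$$d\le\frac{(p-q)^2}{q(1-q)}\le\frac{2\kappa(p-q)^2}{\sigma}.$$

By Bernstein's inequality, an empirical mean is off by more than $\zeta(p-q)$ with probability at most $2e^{-\zeta^2Rd/(6\kappa)}$. With high probability this happens for no pair. Part 2 follows, and $|\hat p-p|,|\hat q-q|\le\zeta(p-q)$.

Let $\hat P=\mathrm{Ber}(\hat p)$ and $\hat Q=\mathrm{Ber}(\hat q)$. Define $e_P=\hat P/P-1$ and $e_Q=\hat Q/Q-1$. Both are $O(\zeta|\ell|)$ pointwise, and $\mathrm E_Pe_P=\mathrm E_Qe_Q=0$. For bounded $t'$, the measure $Qe^{t'\ell}$ differs from each of $P$ and $Q$ by $O(Q|\ell|)$ pointwise. Hence

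$$\mathrm E_Q\big[e^{t'\ell}(e_P-e_Q)\big]=O(\zeta d).$$

Also $\hat\ell-\ell=e_P-e_Q+O(\zeta^2\ell^2)$. Expanding the exponential gives, for bounded $t$,

$$\mathrm E_Q\big[e^{t'\ell}e^{t(\hat\ell-\ell)}\big]=z_{t'}+O(\zeta d).$$

The choices $t'=t$ and $t'=1+t$ give the two moment estimates. Finally,

$$d(\hat p,\hat q)-d=\mathrm E_P[\hat\ell-\ell]+\mathrm E_P[e_P\hat\ell]=O(\zeta d).\qquad\square$$

## D PROOFS OF THE UPPER BOUNDS

By eq. (4), Lemma 4.1 applies to every budget in Section 5. Unless stated otherwise, we condition on an ordering and seed answers for which its conclusions hold. The remaining variables $X_{vv'}$ are then independent.

We use Gallager's bound in the following form.

**Lemma D.1.** *Let $t\in[1/2,1)$, $g=(1-t)/t$ and $H\ge0$. Let $S_1,S_2,\ldots$ be finitely many independent random variables with $\mathrm Ee^{-(1-t)S_i}\le A_i$ and $\mathrm Ee^{tS_j}\le A_j$ for $j\ne i$. Then*

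$$\Pr(\exists j\ne i:S_j\ge S_i-H)\le e^HA_i\Big(\sum_jA_j\Big)^g.$$

*Proof.* The indicator of the event is at most $\big(\sum_{j\ne i}e^{t(S_j-S_i+H)}\big)^g$. Use independence, the identity $gt=1-t$, and concavity of $x\mapsto x^g$. □

### D.1 Proof of Theorem 5.1

The number of queries outside the seed has mean $m'$ and variance at most $m'$. The budget is therefore exceeded with probability $o(1)$, and we may analyze the design without this cutoff.

The multiplicity of an adjacent pair is a sum of independent Bernoulli variables with total mean $\gamma$. Lemma 4.1 gives, for bounded $t$,

$$\ln\mathrm Ee^{tX_{vv'}}\le\begin{cases}\gamma\,(z_{1+t}-1+o(d))&\text{if }\rho(v)=\rho(v'),\\ \gamma\,(z_t-1+o(d))&\text{otherwise.}\end{cases} \tag{8}$$

**The sweep.** In both parts of the theorem, $\Lambda d\ge(1+\epsilon/2)\ln k\to\infty$. Hence

$$\ln k+\epsilon\Lambda d/7\le\theta\le(1-\epsilon/7)\Lambda d.$$

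Let $u=w/k=(1+o(1))\ln^2n$, so $\Lambda=\gamma u$. Choose a constant $\eta$ sufficiently small relative to $\epsilon$, and then a constant $\beta$ sufficiently small relative to $\eta\epsilon$. Call block $i$ *good* if

$$E_j^i:=\big|\hat C_j^i\,\triangle\,(C_j\cap V_i)\big|\le\beta u\quad\text{for every }j.$$

The seed is good. Suppose block $i-1$ is good, and condition on the sweep so far. For $v\in V_i$, write $S=S(v,\hat C_j^{i-1})$.

If $v\notin C_j$, at most $\beta u$ items of $\hat C_j^{i-1}$ share its cluster. At $t=1-\eta$, the other items contribute nonpositive terms in eq. (8). Thus

$$\Pr(S\ge\theta)\le\exp\big(-(1-\eta)\theta+O(\beta\Lambda d)\big)\le e^{-c\Lambda d}/k$$

for a constant $c=c(\epsilon,\kappa)>0$.

If $v\in C_j$, at least $(1-2\beta)un_j/s$ items of $\hat C_j^{i-1}$ share its cluster, and at most $\beta u$ do not. Use eq. (8) at $t=-\eta$, together with eq. (2) and $n_j\ge s$. After decreasing $c$ if necessary,

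$$\Pr(S<\theta)\le\exp\Big(\eta\theta-\eta\big(1-O(\eta+\beta)\big)\Lambda d\,\frac{n_j}s+O(\beta\Lambda d)\Big)\le e^{-c\Lambda dn_j/s}.$$

So $E_j^i$ is a sum of independent indicators whose mean is at most

$$\frac wk e^{-c\Lambda d}+2u\frac{n_j}{s}e^{-c\Lambda dn_j/s}\le3ue^{-c\Lambda d}.$$

For every $x>0$, Chernoff's bound gives

$$\Pr(E_j^i\ge x)\le\big(3e\,u\,e^{-c\Lambda d}/x\big)^x. \tag{9}$$

At $x=\beta u$ this is at most $n^{-3}$. There are at most $n$ pairs $(i,j)$, so all blocks are good with high probability. The sweep partition then misplaces at most $hk\beta u\le\beta n$ items. As $\beta$ can be arbitrarily small, part 1 follows.

**The refinement.** In part 2, $\Lambda\ge(1+\epsilon/2)\Lambda_R$, so $\Lambda d\ge\frac12\ln n$. The bound in eq. (9) is now at most $n^{-3}$ already at a constant $x=x_0(\epsilon,\kappa)$. With high probability, $E_j^i\le x_0$ for all $i$ and $j$.

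Fix a constant $\xi>0$. Since $\gamma=o(\Lambda)$, eq. (8) at $t=\pm8/\xi$ gives

$$\Pr(|X_{vv'}|>\xi\Lambda d)\le2e^{-7\Lambda d}\le2n^{-7/2}.$$

With high probability, no adjacent pair exceeds this bound. For $v\in V_i$, each refinement score then differs by at most $2x_0\xi\Lambda d$ from the ideal score

$$S_j=S\big(v,\ C_j\cap(V_{i-1}\cup V_{i+1})\big).$$

This comparison is deterministic, so it does not matter that the sweep and the refinement share answers.

It remains to show that the ideal scores identify every cluster with margin greater than $H=4x_0\xi\Lambda d$. Let $t$ attain $\Lambda_R$ and put $g=(1-t)/t$. By eq. (4), $1-z_t=\Omega(d)$. Each cluster has at least $(2-o(1))u$ items in the two neighboring blocks. By eq. (8), Lemma D.1 applies with every $A_j=\exp(-(2-o(1))\Lambda(1-z_t))$. A union bound over items bounds the failure probability by

$$n\,k^g\exp\Big(4x_0\xi\Lambda d-(2-o(1))\frac{\Lambda(1-z_t)}t\Big).$$

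The definition of $t$ gives $2\Lambda_R(1-z_t)/t=\ln(nk^g)$. Since $\Lambda\ge(1+\epsilon/2)\Lambda_R$ and $d=O(1-z_t)$, the bound tends to zero for sufficiently small $\xi$. □

### D.2 Proof of Theorem 5.2

As $d\ge1$, we have $\Lambda_A=O(\ln n)$. Therefore $|\mathcal A|/k\ge(1+\epsilon/2)\Lambda_A$.

Let $(t,\lambda)$ attain $\Lambda_A$ and put $g=(1-t)/t$. By eq. (3), $\Lambda_A\ge\ln n/(2\ln(1/z_t))$, so $\ln(1/z_t)=\Omega(1)$. Lemma 4.1 supplies a deterministic $\tilde z=z_t+o(1)<1$ that bounds both $\mathrm E_Qe^{t\hat\ell}$ and $\mathrm E_Pe^{-(1-t)\hat\ell}$. Since $z_t\ge1/\kappa$, we have $\ln(1/\tilde z)=(1-o(1))\ln(1/z_t)$. Concavity of $x\mapsto1-e^{-x}$ then gives

$$1-\tilde z^\lambda\ge(1-o(1))(1-z_t^\lambda).$$

Independently of the ordering, split every cluster into pieces with sizes in $[s,2s)$. There are at most $k$ pieces. Define $Z=\sum_D\tilde z^{|D\cap\mathcal A|}$, summing over pieces $D$. By Lemma D.1, the conditional probability of any error is at most

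$$\sum_in_i\tilde z^{|C_i\cap\mathcal A|}\Big(\sum_j\tilde z^{|C_j\cap\mathcal A|}\Big)^g\le2sZ^{1+g}=2sZ^{1/t}.$$

Now average over the ordering. Sampling without replacement has no larger exponential moments than sampling with replacement (Hoeffding, 1963). Since $\lambda\le1$,

$$\mathrm EZ^\lambda\le\sum_D\mathrm E\tilde z^{\lambda|D\cap\mathcal A|}\le k\exp\big(-|\mathcal A|(1-\tilde z^\lambda)/k\big).$$

Using $\min\{1,x\}\le x^{\lambda t}$, the error probability is at most

$$o(1)+2\exp\Big(\lambda t\ln s+\ln k-\frac{|\mathcal A|}k(1-\tilde z^\lambda)\Big)\le o(1)+2k^{-\epsilon/3}=o(1).\qquad\square$$

### D.3 Proof of Corollary 5.4

Repetitions are useless with a consistent oracle, and the two oracles agree on designs without repetitions. Theorem 3.1 therefore gives the lower bound.

For the upper bound, take $m=\lceil(1+\epsilon)m^*\rceil=O(nk\ln n)$. Then $\gamma=O(1/\ln n)<1$, so neither design repeats a query outside the seed. Use the true $p$ and $q$ in place of $\hat p$ and $\hat q$, and query each seed pair once. It remains to cluster the seed, in which every cluster has at least $\frac12\ln^2n$ items.

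Put $\zeta=(p-q)/20$ and $b=\lceil2\zeta^{-2}\ln n\rceil$. By Hoeffding's inequality and union bounds, with high probability the mean answer is within $\zeta$ of its expectation:

- (a) between any two disjoint sets of $b$ seed items;
- (b) between any seed item $v$ and any set $(C_j\cap V_0)\setminus\{v\}$.

Enumerate all disjoint sets $A,B$ of $b$ seed items whose mean answer is at least $p-\zeta$. For each such pair, let $D$ contain the seed items outside $A$ whose mean answer to $A$ is at least $(p+q)/2$. Output the set of seed items $v$ whose mean answer to $D\setminus\{v\}$ is at least $(p+q)/2$.

By (a), at least 90% of the pairs in $A\times B$ lie within a cluster. Hence one seed cluster $C$ contains at least 90% of $A$. Again by (a), fewer than $b$ items outside $A$ are wrongly included in $D$, and fewer than $b$ are wrongly excluded. So $|D\triangle C|\le3b=o(|C|)$, and by (b) the output set is exactly $C$.

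Every seed cluster arises in this way, by taking $A$ and $B$ inside it. The enumeration takes $n^{O(\ln n)}$ time, and the proofs of Theorems 5.1 and 5.2 then apply unchanged. □
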